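\documentclass[a4paper]{article}
\usepackage{times}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}

\newcommand{\lmax}{\mathcal{L}}
\newcommand{\Lest}{\tilde{L}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\lam}{\boldsymbol{\lambda}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\BPS}{\textsc{BPS}}
\newcommand{\AS}{\textsc{ArmScale}}
\newcommand{\ASA}{\textsc{ArmScale-A}}
\newcommand{\GambleTA}{\textsc{GambleTA}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Optimal Small-Loss Regret for Bandit Problems\\ with an Unknown Loss Bound on Each Arm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online algorithm selection can be treated as an adversarial bandit problem whose losses are runtimes, for which no bound is available in advance. Gagliolo and Schmidhuber bounded the regret of this game in terms of the loss $L^*$ of the best of $N$ arms, and of the largest single loss $\lmax$. The best bound known today, $O(\sqrt{N\lmax L^*}+N\lmax)$, requires $\lmax$ to be given, and charges every arm for the worst one. Here each arm has its own \emph{unknown} bound $\lmax_j$. We describe a parameterless solver for which $N\lmax$ is replaced by a norm of the bounds that never exceeds $N\lmax$, and is within a factor $O(\log\log N)$ of their sum $\Sigma$. We prove that this factor is necessary. Against non-oblivious adversaries, and for $L^*$ at least of order $\Sigma\log\log N$, the minimax regret is $\Theta(\sqrt{\Sigma L^*})$ if the individual bounds are known, and $\Theta(\sqrt{\Sigma L^*\log\log N})$ if they are not. The same solver handles losses with no bound at all, and a different heavy tail on each arm.
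\end{abstract}

\section{Introduction}
\label{intro}

Hard computational problems can usually be attacked with several algorithms, and which one is fastest depends on the instance \cite{rice76}. When instances arrive in sequence, the choice can be learned while they are being solved. Gagliolo and Schmidhuber \cite{GS08} cast this task as an adversarial bandit problem \cite{Auer02}: an arm is a way of sharing machine time among the algorithms, and its loss is the time needed to solve the current instance.

The obstacle is that runtimes have no natural scale. The main result of \cite[Theorem 2]{GS08} is a solver, \textsc{Exp3Light-A}, that does not need a bound $\lmax$ on losses. With $N$ arms, $M$ trials, and a cumulative loss $L^*$ for the best arm, the leading term of its regret bound has order
\[
N\sqrt{\lmax L^*\log\lmax\,\log M},
\]
and the remainder grows faster than $\lmax^{3/2}$. For a \emph{known} $\lmax$, a long series of improvements recently ended with the optimal bound $O(\sqrt{N\lmax L^*}+N\lmax)$ of Zhang \cite{Zhang26}.

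Even this bound describes all arms by a single number. Runtimes can be very erratic for some algorithms \cite{Gomes00} and quite regular for others, and one erratic arm is enough to inflate the cost of exploring all $N$. It is natural to let each arm $j$ have its own bound $\lmax_j$, and to ask whether $N\lmax$ can be replaced by $\Sigma=\sum_j\lmax_j$ when none of the bounds is known.

In this paper we show that it can, up to a doubly logarithmic factor that cannot be avoided. We introduce a solver whose only input is $N$, and whose regret is
\[
O\big(\sqrt{\Sigma_\phi L^*}+\Sigma_\phi\big),\qquad
\Sigma\le\Sigma_\phi\le\min\big\{N\lmax,\ \Sigma\,(1+\log\log(eN))\big\},
\]
where $\Sigma_\phi$ is an Orlicz norm of the bounds. In every game this is, up to a constant, at least as good as the bound of \cite{Zhang26}, without knowledge of $\lmax$. When the bounds are uneven, the leading term is smaller by a factor of up to $\sqrt{N/\log\log N}$. We complement it with a matching lower bound, and with a solver for known $\lmax_j$ that does not pay the $\log\log N$. This factor is therefore exactly the price of not knowing the bounds.

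Section \ref{previous} reviews earlier results and the ideas we borrow from them. Section \ref{game} defines the game. Section \ref{solver} presents the solvers, first for known and then for unknown bounds, and Section \ref{lower} the lower bounds. Section \ref{conclusions} lists what remains open. All proofs are collected in the appendix.

\section{Related work}
\label{previous}

Guarantees for adversarial bandits differ along several independent lines.

\noindent{\bf Worst-case vs.\ small-loss bounds.} The regret can be bounded in terms of the number of trials, or of the loss $L^*$ of the best arm. Bounds of the second kind are also called \emph{first-order}.\\
{\bf Known vs.\ unknown scale.} Most solvers are given a range for the losses. \emph{Scale-free} solvers are not.\\
{\bf Common vs.\ per-arm scale.} The range can be the same for all arms, or vary among them.\\
{\bf Bounded vs.\ heavy-tailed losses.} The range can be replaced by a bound on a moment.\\
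{\bf Oblivious vs.\ non-oblivious adversaries.} Losses can be fixed before the game, or depend on earlier pulls.

For a known common scale, small-loss bounds of order $\sqrt{N\lmax L^*}$, up to logarithmic factors, are obtained in \cite{Allenberg06,Neu15,Foster16,Wei18,Pogodin19}, and a lower bound in \cite{GL16}. The logarithm in the leading term was removed nonconstructively in \cite{BS20}, given a bound on $L^*$, and by an explicit solver in \cite{Zhang26}.

For an unknown common scale, the solver of \cite{GS08} applies a doubling trick to an algorithm of \cite{CMS05}. Later scale-free solvers, which also accept negative losses, can be found in \cite{HS23,PA22,CZ23,CZ24}. The last of these attains the worst-case rate $\lmax\sqrt{NM}$. For nonnegative losses, \cite{CZ23} obtains $\sqrt{N\sum_i\max_j l_j(i)^2}$ up to logarithmic factors, where $l_j(i)$ is the loss of arm $j$ at trial $i$, by tuning a log-barrier on the losses actually incurred.

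Per-arm ranges that are disclosed to the player are studied in \cite{CS18}, and in \cite{BDHN19} for rewards. In a reward game the regret can depend on the range of the comparison arm alone. This is impossible with losses, where exploring an arm with a large range is expensive (Theorem \ref{thLowKnown}). For heavy tails with a common unknown bound $\sigma^\alpha$ on the moment of order $\alpha$, the rate $\sigma N^{1-1/\alpha}M^{1/\alpha}$ is obtained in \cite{HDH22} under a sign condition on the best arm; see also \cite{uniINF}. We know of no earlier small-loss bound in terms of unknown per-arm ranges.

Several ingredients of our solver are known. Suspending arms whose probability is too small goes back to \cite{Allenberg06}. Regularizers that combine entropy and log-barrier appear in \cite{BCL18}, and log-barriers with a separate adaptive rate for each arm in \cite{Wei18,Ito21}. Clipping or skipping large losses, and tuning a solver on the error terms it has accumulated, are used in \cite{Rooij14,HDH22,CZ24,uniINF}. What is new is the shape of the regularizer, which makes it cheap to raise the scale of one arm during the game, and the lower bound showing that the remaining cost is unavoidable.

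\section{Algorithm selection as a bandit problem}
\label{game}

The game has $N\ge2$ arms and $M$ trials. At trial $i$ the adversary draws losses $l_1(i),\ldots,l_N(i)\in[0,\infty)$, from a distribution that may depend on all earlier losses and pulls. Independently of this draw, given the past, a bandit problem solver (\BPS) picks an arm $I(i)$, and observes only $l_{I(i)}(i)$. We write $E_i$ for the expectation given the trials before $i$, and set
\[
L_E=\sum_{i=1}^M l_{I(i)}(i),\qquad
L^*=\min_j E\Big\{\sum_{i=1}^M l_j(i)\Big\},\qquad
R=E\{L_E\}-L^*.
\]
We assume $L^*<\infty$. If the losses are fixed in advance, $L^*$ is the loss of the best arm in hindsight, and $R$ is the expected regret bounded in \cite{GS08}.

A game \emph{has bounds} $\lmax_1,\ldots,\lmax_N$ if these are positive constants such that $l_j(i)\le\lmax_j$ for all $i$ and $j$. We then write $\lmax=\max_j\lmax_j$ and $\Sigma=\sum_j\lmax_j$.

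In the selection method \GambleTA\ of \cite{GS08}, trial $i$ is the $i$-th problem instance, and arm $j$ is a \emph{time allocator}, which runs a set of algorithms in parallel with shares of its choice. Any bound on $R$ is then a bound on the time lost with respect to the best allocator. Two features of this application matter here. Allocators that hedge among the algorithms and allocators that bet on a single one can have very different worst cases, so the $\lmax_j$ are uneven. Moreover, allocators learn from the runs performed so far, so their losses depend on earlier pulls, and the game is non-oblivious.

\section{An algorithm for games with an unknown bound on each arm}
\label{solver}

Throughout, $\log$ is the natural logarithm, $x^+=\max\{x,0\}$, $\log^+x=(\log x)^+$, and $C$, $c$ are positive absolute constants.

The solver works in epochs. Each epoch has a \emph{budget} $B$, which is a guess of the order of the regret, and each arm has a \emph{weight} $\pi_j>0$, which is its share of the budget. For $z>0$ let
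\begin{equation}
\label{eqw}
\rho(z)=\frac{z\,\ind\{z\ge1/N\}}{(1+\log^+(Nz))^2},\qquad
w_\pi(z)=\max\big\{\min\{\pi,z\},\,\rho(z)\big\}.
\end{equation}
Given estimates $\Lest_j$ of the cumulative losses, the solver computes the probability vector $\q$ that minimizes
\begin{equation}
\label{eqF}
F(\q)=\sum_{j=1}^N q_j\Lest_j-B\sum_{j=1}^N G_{\pi_j}(q_j),\qquad
G_\pi(x)=\int_0^1\min\{x,z\}\frac{w_\pi(z)}{z^2}\,dz .
\end{equation}
The derivative $G_\pi'(x)=\int_x^1w_\pi(z)z^{-2}dz$ is strictly decreasing, and tends to infinity as $x\to0$. The minimizer is therefore unique, has positive entries, and satisfies
\begin{equation}
\label{eqKKT}
\Lest_j-B\,G'_{\pi_j}(q_j)=\nu\qquad\text{for all }j,
\end{equation}
for a scalar $\nu$ that can be found by bisection.

Arms with a very small $q_j$ are suspended, and the observed loss is clipped before it enters the estimate. The error of each update is recorded as a \emph{charge} to the arm pulled. The epoch ends when the accumulated charges $S_j$ add up to more than $10B$. We begin with known bounds, for which the weights can be kept fixed (Algorithm \ref{algKnown}).

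\begin{algorithm}
\caption{\AS$(\lmax_1,\ldots,\lmax_N)$ A solver for known bounds.}
\label{algKnown}
\begin{algorithmic}[1]
\STATE epoch $0$: pull arm $1$ until a loss $l>0$ is incurred; set $S=l$
\FOR{each epoch $u=1,2,\ldots$, until the game ends}
\STATE set $B=S/5$, $Y=0$, and $\Lest_j=S_j=0$ for all $j$
\WHILE{$\sum_jS_j\le10B$}
\STATE set $\pi_j=\lmax_j/\Sigma$ for all $j$
\STATE compute the minimizer $\q$ of (\ref{eqF})
\STATE set $\theta=e^{-Y/B}$ and $p_j\propto q_j\ind\{q_j\ge\theta\pi_j/4\}$, with $\sum_jp_j=1$
\STATE pull arm $j$ with probability $p_j$, and incur its loss $l$
\STATE set $h=B\min\{\pi_j,q_j\}$, $y=\min\{l,h\}$, and the charge $s=ly/h$
\STATE add $y/p_j$ to $\Lest_j$, $y$ to $Y$, and $s$ to $S_j$
\ENDWHILE
\STATE set $S=\sum_jS_j$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thKnown}
In any game with bounds $\lmax_1,\ldots,\lmax_N$, the regret of \AS\ satisfies
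\[
R\le C\big(\sqrt{\Sigma L^*}+\Sigma\big).
\]
\end{theorem}

To dispense with the bounds, we let the weight of an arm grow with its charges. Define
\[
H(x)=1+\log(1+\log^+x),\qquad\phi(x)=xH(x).
\]
The resulting solver is Algorithm \ref{algUnknown}. It does not use $M$, and behaves identically if all losses are multiplied by a positive constant.

\begin{algorithm}
\caption{\ASA$(N)$ A solver for unknown bounds.}
\label{algUnknown}
\begin{algorithmic}
\STATE run Algorithm \ref{algKnown}, replacing line 5 with:
\STATE \quad set $\displaystyle\pi_j=\frac1N\,\phi^{-1}\Big(1+\frac{NS_j}{10B}\Big)$ for all $j$
\end{algorithmic}
\end{algorithm}

This is where $\rho$ is needed. The regularizer of arm $j$ acts as an entropy for $q_j<\pi_j$, and as a log-barrier of strength $B\pi_j$ for larger $q_j$. The cost of raising $\pi_j$ is proportional to the logarithmic length of the interval on which the barrier acts. Without $\rho$, this interval is $[\pi_j,1]$. With $\rho$, it ends near $\pi_j\log^2(eN\pi_j)$. The function $\rho$ itself costs only $B$ in total, because the $q_j$ sum to one.

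For a positive vector $\lam=(\lambda_1,\ldots,\lambda_N)$, let $\|\lam\|$ be the unique $W>0$ such that
\begin{equation}
\label{eqnorm}
\frac1N\sum_{j}\phi\Big(\frac{N\lambda_j}{W}\Big)=1,
\qquad\text{or equivalently}\qquad
W=\sum_j\lambda_jH\Big(\frac{N\lambda_j}{W}\Big).
\end{equation}
Up to normalization this is the Orlicz norm of $\phi$, and it is homogeneous in $\lam$. Put $\Sigma_\phi=\|(\lmax_1,\ldots,\lmax_N)\|$. Then
\begin{equation}
\label{eqcompare}
\Sigma\le\Sigma_\phi\le\min\{N\lmax,\ H(N)\,\Sigma\}.
\end{equation}
Indeed, $\phi(1)=1$ and the first equation in (\ref{eqnorm}) give $\Sigma_\phi\le N\lmax$. The second equation gives $\Sigma_\phi\ge\Sigma$ because $H\ge1$, and then $\Sigma_\phi\le H(N)\Sigma$ because $H$ is nondecreasing. Our main result is the following.

\begin{theorem}
\label{thUnknown}
In any game with unknown bounds $\lmax_1,\ldots,\lmax_N$, the regret of \ASA$(N)$ satisfies
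\[
R\le C\big(\sqrt{\Sigma_\phi L^*}+\Sigma_\phi\big).
\]
\end{theorem}

By (\ref{eqcompare}), the regret is always $O(\sqrt{N\lmax L^*}+N\lmax)$. This removes a factor $\sqrt{N\log\lmax\log M}$ from the leading term of \cite{GS08}, together with all dependence on $M$. The gain is larger for uneven bounds. If $\lmax_j=\lmax/j^2$, in an unknown order, the leading term is $\sqrt{\lmax L^*\log\log N}$.

Theorem \ref{thUnknown} is a special case of an inequality that assumes no bounds at all.

\begin{theorem}
\label{thGeneral}
For a positive vector $\lam$ and $\epsilon\in[0,1/70]$, let
\[
f_j(l)=\min\{l,\,l^2/\lambda_j\}\,\ind\{l>\epsilon\lambda_j\}.
\]
In any game, and for all such $\lam$ and $\epsilon$, the regret of \ASA$(N)$ satisfies
\begin{equation}
\label{eqGeneral}
R\le70\,\epsilon L^*+160\,\|\lam\|+42\,E\Big\{\sum_{i=1}^M\max_jE_i\{f_j(l_j(i))\}\Big\}.
\end{equation}
\end{theorem}

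For example, suppose that each arm has its own unknown tail, with $E_i\{l_j(i)^{\alpha_j}\}\le\sigma_j^{\alpha_j}$ for some $\alpha_j\in(1,2]$ and $\sigma_j>0$. Since $f_j(l)\le l^{\alpha_j}\lambda_j^{1-\alpha_j}$, the choice $\epsilon=0$ gives
\[
R\le\inf_{\Delta>0}\big\{42M\Delta+160\|\lam(\Delta)\|\big\},\qquad
\lambda_j(\Delta)=(\sigma_j^{\alpha_j}/\Delta)^{1/(\alpha_j-1)}.
\]
Equal tails give back the rate $\sigma N^{1-1/\alpha}M^{1/\alpha}$ of \cite{HDH22}. If all $\alpha_j=2$, the regret is $O\big((H(N)M\sum_j\sigma_j^2)^{1/2}\big)$.

\section{Lower bounds}
\label{lower}

A routine adaptation of the arguments of \cite{Auer02,GL16} shows that Theorem \ref{thKnown} is tight for every vector of bounds.

\begin{theorem}
\label{thLowKnown}
Fix $\lmax_1,\ldots,\lmax_N$, $L\ge\Sigma$ and $M\ge2L/\min_j\lmax_j$. For every \BPS\ there is a game with these bounds in which $L^*\le L$ and $R\ge\sqrt{\Sigma L}/32$.
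\end{theorem}

Theorem \ref{thUnknown} is thus within a factor $O(\sqrt{H(N)})$ of the optimum for each vector of bounds. The next result shows that no solver can remove this factor, even if it is told the sum of the bounds.

\begin{theorem}
\label{thLowUnknown}
Fix $N\ge2$, $\Sigma_0>0$ and $L\ge H(N)\Sigma_0$, and let $M$ be large enough in terms of these. For every \BPS, which may depend on $N$, $\Sigma_0$, $L$ and $M$, there is a game with bounds $\lmax_1,\ldots,\lmax_N$ in which $\Sigma\le\Sigma_0$, $L^*\le L$, and
\[
R\ge c\sqrt{H(N)\,\Sigma_0L}.
\]
\end{theorem}

In the construction, the size of the losses of an arm doubles whenever the evidence in its favour doubles. The best arm has to pass through about $\log N$ such levels before it is identified. A solver that is to follow it that far must, at each level, abandon it with probability $O(1/\log N)$. This caution multiplies by $\log\log N$ the time spent on the other arms.

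Together with Theorem \ref{thUnknown}, this determines the minimax regret over games with $\Sigma\le\Sigma_0$ and $L^*\le L$. For $L\ge H(N)\Sigma_0$ and large $M$, it is $\Theta(\sqrt{H(N)\Sigma_0L})$.

It also shows that the growth of $\phi$ is the best possible. Let $\psi$ be convex and increasing, with $\psi(0)=0$, and define $\Sigma_\psi$ by the first equation in (\ref{eqnorm}). As $\psi(x)/x$ is nondecreasing, $\Sigma_\psi\le\max\{1,\psi(N)/N\}\Sigma$. If Theorem \ref{thUnknown} held with $\Sigma_\psi$ for some solver, letting $L\to\infty$ in Theorem \ref{thLowUnknown} would give $\psi(N)=\Omega(\phi(N))$.

\section{Conclusions}
\label{conclusions}

We gave a parameterless solver whose small-loss regret depends on the bound of each arm separately, and showed that not knowing these bounds costs a factor $\Theta(\sqrt{\log\log N})$. Used in \GambleTA, it allows a risky time allocator to be added to the set without raising the scale at which all the others are charged.

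Our results concern orders of growth. The constants in the appendix are large, and the solver has not been tested experimentally. The upper bounds hold for oblivious and non-oblivious adversaries alike, but the adversary of Theorem \ref{thLowUnknown} reacts to past pulls. We do not know whether the factor is needed when losses are fixed in advance. The exact minimax regret for $L<H(N)\Sigma_0$ also remains open.

\section*{Appendix}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{A.\arabic{subsection}}

\subsection{Analysis of one epoch}

The three lemmas below hold for both solvers, and for every realization of the game. We consider only epochs that contain at least one trial. The last one may be cut short by the end of the game.

Whenever \ASA\ computes its weights, $\sum_jS_j\le10B$, so
\begin{equation}
\label{eqweights}
\pi_j\ge\frac1N,\qquad\sum_j\pi_j\le\frac1N\sum_j\phi(N\pi_j)\le2 .
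\end{equation}
For \AS, $\sum_j\pi_j=1$. In both cases the weights never decrease within an epoch, and the suspended arms have total $\q$-mass at most $\theta/2\le1/2$. The probabilities $p_j$ are thus well defined, and for the arm pulled
\begin{equation}
\label{eqpq}
(1-\theta/2)\,p_j\le q_j\le p_j,\qquad y\le y/p_j\le B,\qquad s=\min\{l,l^2/h\}.
\end{equation}
Write $\Phi=\min_\q F(\q)$, for the current estimates and weights. The first lemma bounds the cost of the regularizer.

\begin{lemma}
\label{lemPenalty}
At every trial of an epoch $u\ge1$, $\sum_jG_{\pi_j}(q_j)\le9$ for all probability vectors $\q$. Moreover, changes of the weights never increase $\Phi$, and the initial value of $\Phi$, minus the total decrease caused by these changes, is at least $-9B$.
\end{lemma}

\begin{proof}
Write $w_\pi=\rho+v_\pi$, where $v_\pi(z)=(\min\{\pi,z\}-\rho(z))^+$ is nondecreasing in $\pi$. Since
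\begin{equation}
\label{eqrho}
\int_0^\infty\frac{\rho(z)}{z^2}\,dz=\int_{1/N}^\infty\frac{dz}{z(1+\log(Nz))^2}=1,
\end{equation}
the term $\rho$ contributes at most $q_j$ to $G_{\pi_j}(q_j)$, and at most $1$ to the sum.

For \AS\ we use $v_\pi(z)\le\sqrt{\pi z}$. The contribution of $v_{\pi_j}$ is then at most
\[
\sqrt{\pi_j}\int_0^\infty\min\{q_j,z\}\,z^{-3/2}dz=4\sqrt{\pi_jq_j}.
\]
By the Cauchy--Schwarz inequality, $\sum_jG_{\pi_j}(q_j)\le5$. As the weights are constant, all claims follow.

For \ASA, let $K(\pi)=\int_0^1v_\pi(z)z^{-1}dz$. From $\min\{x,z\}\le z$ we get, for $x\in[0,1]$ and $\pi'\ge\pi$,
\begin{equation}
\label{eqK}
G_\pi(x)\le x+K(\pi),\qquad0\le G_{\pi'}(x)-G_\pi(x)\le K(\pi')-K(\pi).
\end{equation}
Let $\pi\ge1/N$, $b=1+\log(N\pi)\ge1$, and $z_0=16b^2\pi$. Then $1+\log(Nz_0)=b+\log16+2\log b\le4b$, so $\rho(z_0)\ge\pi$. The function $\rho$ is increasing on $[e/N,\infty)$, which contains $z_0$, so $v_\pi$ vanishes beyond $z_0$. Therefore
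\[
K(\pi)\le\int_0^{z_0}\frac{\min\{\pi,z\}}{z}\,dz=\pi(1+\log16+2\log b)\le\frac4N\,\phi(N\pi).
\]
By (\ref{eqweights}), $\sum_jK(\pi_j)\le8$ at every trial, which gives the first claim. By (\ref{eqK}), $\Phi$ starts from at least $-B(1+\sum_jK(\pi_j))$, and each change of the weights lowers it by an amount between $0$ and $B$ times the increase of $\sum_jK(\pi_j)$. These increases telescope, which gives the remaining claims.
\end{proof}

Let $L_E^{(u)}$ be the loss incurred in epoch $u$, and $B^{(u)}$ its budget. Let $\Lest_k^{(u)}$, $Y^{(u)}$ and $S^{(u)}$ be the final values of $\Lest_k$, $Y$ and $\sum_jS_j$. For epoch $0$, put $S^{(0)}=L_E^{(0)}$, and let the other quantities be zero.

\begin{lemma}
\label{lemEpoch}
For every epoch $u$ and every arm $k$,
\begin{align}
L_E^{(u)}&\le\Lest_k^{(u)}+S^{(u)}+10B^{(u)},\label{eqEpoch}\\
\Lest_k^{(u)}&\le2Y^{(u)}+14B^{(u)}.\label{eqEstimate}
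\end{align}
\end{lemma}

\begin{proof}
Both are immediate for $u=0$. Let $u\ge1$, and consider a trial at which arm $j$ is pulled. By (\ref{eqKKT}), any probability vector $\q'$ satisfies
\[
F(\q')-\Phi=B\sum_r\big[G_{\pi_r}(q_r)+G'_{\pi_r}(q_r)(q'_r-q_r)-G_{\pi_r}(q'_r)\big].
\]
Each bracket is nonnegative by concavity. If $q'_j<q_j$, the $j$-th one equals $\int_{q'_j}^{q_j}(z-q'_j)w_{\pi_j}(z)z^{-2}dz$, and on this interval
\[
B\,w_{\pi_j}(z)z^{-2}\ge B\min\{\pi_j/z^2,1/z\}\ge h/q_j^2.
\]
Hence $F(\q')\ge\Phi+h\delta^2/2$, where $\delta=(1-q'_j/q_j)^+$.

Let $a=q_jy/p_j$, so that $(1-\theta/2)y\le a\le y$ by (\ref{eqpq}). The update of $\Lest_j$ adds $aq'_j/q_j\ge a-a\delta$ to $F(\q')$, and exactly $a$ to $F(\q)$. Since $h\delta^2/2-a\delta\ge-a^2/(2h)$, the resulting increase $D$ of $\Phi$ satisfies
\begin{equation}
\label{eqStep}
y\ \ge\ D\ \ge\ y-\frac{\theta y}2-\frac{y^2}{2h}\ \ge\ l-s-\frac{\theta y}2 .
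\end{equation}
For the last inequality, note that $y=l$ and $s=l^2/h$ if $l\le h$, while $y=h$ and $s=l$ otherwise.

As $y\le B$, we have $y/2\le B(1-e^{-y/B})$, and so
\[
\theta y/2\le B\big(e^{-Y/B}-e^{-(Y+y)/B}\big).
\]
These terms sum to at most $B$ over the epoch. By (\ref{eqStep}) and Lemma \ref{lemPenalty}, the value of $\Phi$ after the last update of the estimates is at least $L_E^{(u)}-S^{(u)}-10B$. It is also at most $\Lest_k^{(u)}$, as can be seen by evaluating $F$ at the $k$-th unit vector. This proves (\ref{eqEpoch}).

If arm $k$ is never pulled in the epoch, (\ref{eqEstimate}) is clear. Otherwise, consider the moment just before its last pull. Initially $\Phi\le0$, so (\ref{eqStep}) and Lemma \ref{lemPenalty} give $\Phi\le Y$. Averaging (\ref{eqKKT}) with respect to $\q$,
\[
\nu\le\sum_jq_j\Lest_j=\Phi+B\sum_jG_{\pi_j}(q_j)\le Y+9B.
\]
Arm $k$ is not suspended, so by (\ref{eqrho})
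\[
G'_{\pi_k}(q_k)\le\int_{\theta\pi_k/4}^\infty\frac{\min\{\pi_k,z\}+\rho(z)}{z^2}\,dz\le\log\frac4\theta+2\le\frac YB+4 .
\]
By (\ref{eqKKT}), $\Lest_k\le2Y+13B$ at this moment. The last pull adds at most $B$, by (\ref{eqpq}).
\end{proof}

It remains to bound the charges. Fix $\epsilon\in[0,1/70]$. For \ASA, let $\lam$ be any positive vector, and $W=\|\lam\|$. For \AS, let $W>0$ be arbitrary, and $\lambda_j=W\lmax_j/\Sigma$. In both cases $\sum_j\lambda_j\le W$. With $f_j$ as in Theorem \ref{thGeneral}, and $p_1(i)=1$ during epoch $0$, define
\[
Z=\sum_{i=1}^Mf_{I(i)}\big(l_{I(i)}(i)\big)\Big(1+\frac{2\lambda_{I(i)}}{W\,p_{I(i)}(i)}\Big).
\]

\begin{lemma}
\label{lemCharge}
For every epoch $u$, $\ S^{(u)}\le(11+28\epsilon)W+5\epsilon L_E+Z$.
\end{lemma}

\begin{proof}
Suppose first that $B=B^{(u)}<W$, which includes $u=0$. The charges before the last trial of the epoch sum to at most $10B$. The last one, on some arm $j$, is at most $l\le\lambda_j+f_j(l)$. So $S^{(u)}\le11W+Z$.

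Now let $B\ge W$. We divide the trials of the epoch into three classes, according to the arm $j$ pulled, its current weight $\pi_j$, and its loss $l$.

\emph{(a) $l>\lambda_j$.} Here $s\le l=f_j(l)$, which is at most the term of $Z$ for this trial.

\emph{(b) $l\le\lambda_j$ and $B\pi_j<\lambda_j$.} This cannot happen for \AS, where $B\pi_j\ge W\pi_j=\lambda_j$. For \ASA, consider the last trial of this class on arm $j$. Just before it,
\[
S_j<\frac{10B}N\,\phi(N\pi_j)<10\lambda_jH\Big(\frac{N\lambda_j}B\Big)\le10\lambda_jH\Big(\frac{N\lambda_j}W\Big).
\]
This includes all earlier charges to arm $j$, and the trial itself adds at most $\lambda_j$. Summing over $j$ and using (\ref{eqnorm}), the class contributes at most $11W$.

\emph{(c) $l\le\lambda_j$ and $B\pi_j\ge\lambda_j$.} By (\ref{eqpq}), $1/h\le1/\lambda_j+2/(Bp_j)$, so
\[
s\le\frac{ly}{\lambda_j}\Big(1+\frac{2\lambda_j}{Bp_j}\Big).
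\]
If $l>\epsilon\lambda_j$, this is at most the term of $Z$ for this trial. Otherwise it is at most $\epsilon y+2\epsilon(\lambda_j/B)(y/p_j)$. By (\ref{eqEstimate}), the trials of the latter kind contribute at most
\[
\epsilon Y^{(u)}+\frac{2\epsilon}B\sum_j\lambda_j\Lest_j^{(u)}
\le\epsilon Y^{(u)}+\frac{2\epsilon W}B\big(2Y^{(u)}+14B\big)
\le5\epsilon Y^{(u)}+28\epsilon W .
\]
Adding the three classes, and using $Y^{(u)}\le L_E$, gives the claim.
\end{proof}

\subsection{Proof of Theorems \ref{thKnown}, \ref{thUnknown} and \ref{thGeneral}}

Let $U$ be the last epoch, and $S^*=\max_uS^{(u)}$. For $u\ge1$ we have $10B^{(u)}=2S^{(u-1)}$, and for $1\le u<U$ the stopping rule gives $S^{(u)}>2S^{(u-1)}$. Hence $\sum_{u<U}S^{(u)}\le2S^*$, and
\[
\sum_{u=0}^U\big(S^{(u)}+10B^{(u)}\big)=S^{(U)}+3\sum_{u<U}S^{(u)}\le7S^*.
\]
Let $k$ be an arm attaining $L^*$. Summing (\ref{eqEpoch}) over the epochs and applying Lemma \ref{lemCharge},
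\[
(1-35\epsilon)L_E\le\sum_u\Lest_k^{(u)}+80W+7Z .
\]
Since $1/(1-35\epsilon)\le1+70\epsilon\le2$, it follows that
\begin{equation}
\label{eqPath}
L_E\le(1+70\epsilon)\sum_u\Lest_k^{(u)}+160W+14Z .
\end{equation}

At trial $i$, the estimate of arm $k$ grows by at most $l_k(i)/p_k(i)$ if the arm is pulled, and is unchanged otherwise. So $E\{\sum_u\Lest_k^{(u)}\}\le L^*$. The $i$-th term of $Z$ has conditional expectation at most
\[
\sum_j\Big(p_j(i)+\frac{2\lambda_j}W\Big)E_i\{f_j(l_j(i))\}\le3\max_jE_i\{f_j(l_j(i))\}.
\]
Taking expectations in (\ref{eqPath}) gives (\ref{eqGeneral}), with $W$ in place of $\|\lam\|$, for both solvers. For \ASA, this is Theorem \ref{thGeneral}.

In a game with bounds, take $\epsilon>0$ and $\lambda_j=\lmax_j/\epsilon$, so that $Z=0$. Then $W=V/\epsilon$, where $V=\Sigma$ for \AS\ and $V=\Sigma_\phi$ for \ASA. Thus $R\le70\epsilon L^*+160V/\epsilon$ for all $\epsilon\in(0,1/70]$. The choice $70\epsilon=\min\{1,\sqrt{11200V/L^*}\}$, read as $1$ if $L^*=0$, gives
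\[
R\le212\sqrt{VL^*}+11200\,V,
\]
which proves Theorems \ref{thKnown} and \ref{thUnknown}.\qed

\subsection{Proof of Theorem \ref{thLowKnown}}

Let $\mu=L/M$ and $\epsilon=\sqrt{\Sigma/L}/8\le1/8$. Under $P_0$, let all losses be independent, with $l_j(i)\in\{0,\lmax_j\}$ of mean $\mu$. There is an arm $k$ whose number of pulls $\tau$ satisfies $E_0\{\tau\}\le M\lmax_k/\Sigma$. Let $P_+$ and $P_-$ be the games in which the mean of this arm is changed to $(1\pm\epsilon)\mu$. Both have $L^*\le L$.

Put $x=\mu/\lmax_k\le1/2$ and $x'=(1\pm\epsilon)x$. The relative entropy between Bernoulli laws of means $x$ and $x'$ is at most $(x-x')^2/(x'(1-x'))\le3\epsilon^2x$. By the chain rule, the relative entropy between the laws of the observations under $P_0$ and $P_\pm$ is at most $3\epsilon^2xE_0\{\tau\}\le3/64$. By Pinsker's inequality and the triangle inequality, the laws under $P_+$ and $P_-$ are at total variation distance at most $2\sqrt{3/128}<1/2$. The regrets in the two games therefore sum to
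\[
\epsilon\mu\big(E_+\{\tau\}+M-E_-\{\tau\}\big)\ge\epsilon L/2,
\]
and one of them is at least $\epsilon L/4=\sqrt{\Sigma L}/32$.\qed

\subsection{Proof of Theorem \ref{thLowUnknown}}

Let $m=\lfloor\log_2N\rfloor-2$, so that $2^m\le N/4$. If $m<2^{17}$, then $H(N)$ is bounded by an absolute constant, and it suffices to apply Theorem \ref{thLowKnown} with $\lmax_j=\Sigma_0/N$. We may thus assume $d=\log_2m\ge17$. Then $m/e\le1+\log N\le m$, which gives $H(N)\le d\le2H(N)$. Set
\[
n=\Big\lfloor4\sqrt{\frac L{d\,\Sigma_0}}\Big\rfloor\ge2,\qquad
M=\Big\lfloor\frac{n^2Nmd}2\Big\rfloor,\qquad
\epsilon=\tanh\frac{\log2}{2n}.
\]
Longer games are obtained by appending trials with zero losses. Note that $(1+\epsilon)/(1-\epsilon)=2^{1/n}$ and, by concavity of $\tanh$, $1/(3n)\le\epsilon\le0.35/n$.

\paragraph{The observed process.}
Each arm has a counter, initially $0$, which can change only when the arm is pulled. Its \emph{level} is the largest $k\in\{0,\ldots,m\}$ such that the counter has at some time reached $kn$. A pull of an \emph{ordinary} arm at level $k$ has one of three outcomes:
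\[
\begin{array}{ccc}
\text{loss}&\text{change of the counter}&\text{probability}\\ \hline
2^k&-1&2^{-k}(1+\epsilon)/2\\
2^{k-1}&+1&2^{-k}(1-\epsilon)/2\\
0&0&1-2^{-k}
\end{array}
\]
For a \emph{good} arm, $\epsilon$ is replaced by $-\epsilon$. At every level, the mean loss is $\mu=(3-\epsilon)/4$ for a good arm, and $\mu+\epsilon/2\le1$ for an ordinary one.

Let $J$ be a uniformly random arm, hidden from the solver. Under $P_0$ all arms are ordinary. Under $P_1$, arm $J$ is good and the others are ordinary. We write $E_0$ and $E_1$ for the corresponding expectations. Let $X(i)$ be the counter of $J$ after trial $i$, and $\tau$ its total number of pulls. On events determined by $J$ and by the observations up to trial $i$, the density of $P_1$ with respect to $P_0$ is $2^{X(i)/n}$. Under $P_0$ the observations are independent of $J$, so
\begin{equation}
\label{eqNull}
E_0\{\tau\}=M/N,\qquad P_0(\tau>M/2)\le1/N.
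\end{equation}

\paragraph{The good arm is often missed.}
Let $A_k$ be the event that $J$ reaches level $k$ during the game. Let $t_k$ be the trial at which this happens, with $t_0=0$, and $t_k=M$ outside $A_k$. On $A_k$ we have $X(t_k)=kn$, so
\[
a_k:=P_1(A_k)=2^kP_0(A_k),\qquad1=a_0\ge a_1\ge\dots\ge a_m .
\]
For $k<m$, let $\tau_k$ be the number of pulls of $J$ at level $k$, that is, at trials $t_k<i\le t_{k+1}$. Under $P_0$ each of them lowers $X$ by $\epsilon2^{-k}$ in expectation. By optional stopping,
\[
\frac{\epsilon2^{-k}}n\,E_0\{\tau_k\}=E_0\Big\{\frac{X(t_k)-X(t_{k+1})}n\Big\}.
\]
The variable on the right is $0$ outside $A_k$, and $-1$ on $A_{k+1}$. On $A_k\setminus A_{k+1}$ it equals
\[
k-\frac{X(M)}n\ \ge\ d-2^{d-k}\,2^{X(M)/n},
\]
where we used $x\le2^x$ with $x=d-k+X(M)/n$. The event $A_k\setminus A_{k+1}$ has probability $2^{-k}(a_k-a_{k+1}/2)$ under $P_0$, and $a_k-a_{k+1}$ under $P_1$. Multiplying by $2^k$, and recalling that $2^d=m$, we obtain
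\begin{align*}
\frac\epsilon n\,E_0\{\tau_k\}
&\ge-\frac{a_{k+1}}2+d\Big(a_k-\frac{a_{k+1}}2\Big)-m(a_k-a_{k+1})\\
&\ge\frac{d-1}2\,a_m-m(a_k-a_{k+1}).
\end{align*}
Summing over $k<m$ and using (\ref{eqNull}),
\[
m\Big(\frac{d-1}2\,a_m-1\Big)\le\frac{\epsilon M}{nN}\le0.175\,md .
\]
As $d\ge17$, this forces $a_m<1/2$. Outside $A_m$ the density of $P_1$ is at most $2^m\le N/4$. Using (\ref{eqNull}) again,
\begin{equation}
\label{eqMiss}
P_1(\tau>M/2)\le a_m+\frac N4\,P_0(\tau>M/2)\le\frac34 .
\end{equation}

\paragraph{Games with fixed bounds.}
We now write $P_1$ as a mixture of games in the sense of Section \ref{game}. Before play starts, draw $J$. For each $j\ne J$, independently, draw a \emph{tape} holding the outcomes of $M$ successive pulls of an ordinary arm. Call these data $\omega$.

In game $\omega$, the loss of an arm $j\ne J$ at each trial is the first unread entry of its tape, and this entry is read when the arm is pulled. The loss of $J$ is drawn afresh at each trial, from the law of a good arm at its current level. The solver has seen only the entries already read. So, averaging over $\omega$, the pair formed by $J$ and the observations has law $P_1$. We use $P_1$ and $E_1$ for this mixture as well.

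In every game $\omega$ the expected cumulative loss of $J$ is $\mu M$, so $L^*\le\mu M\le M$. The game has bounds $\lmax_J=2^m$ and $\lmax_j=2^{k_j}$, where $k_j$ is the final level of tape $j$. If $X_j$ is the counter along this tape, then $2^{X_j/n}$ is a martingale of mean one, so $P_1(k_j\ge k)\le2^{-k}$ by the maximal inequality. Hence
\[
E_1\{\Sigma\}\le N\Big(1+\sum_{k=1}^m2^{k-1}2^{-k}\Big)+\frac N4\le Nm .
\]
By Markov's inequality, the set $\Omega$ of games with $\Sigma\le8Nm$ has probability at least $7/8$.

Subtracting from each incurred loss its conditional mean, given $J$, the earlier observations and the arm pulled, we can write
\[
L_E-\mu M=\frac\epsilon2(M-\tau)+\xi,
\]
where $\xi$ is a sum of $M$ martingale differences. Each loss is at most $2^m$ and has conditional mean at most $1$, so $E_1\{\xi^2\}\le2^mM\le NM/4$. By (\ref{eqMiss}), $P_1(\omega\in\Omega,\ \tau\le M/2)\ge1/8$. Therefore
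\begin{align*}
E_1\big\{(L_E-\mu M)\ind\{\omega\in\Omega\}\big\}
&\ge\frac{\epsilon M}{32}-\frac{\sqrt{NM}}2\\
&\ge\frac{nNmd}{384}-nN\sqrt{\frac{md}8}\ \ge\ \frac{nNmd}{768},
\end{align*}
where we used $n^2Nmd/4\le M\le n^2Nmd/2$ and $md\ge768^2/8$. It follows that some game $\omega\in\Omega$ has regret at least $nNmd/768$.

\paragraph{Rescaling.}
The argument holds for every solver, so we may multiply all losses by $\Sigma_0/(8Nm)$. The resulting game has $\Sigma\le\Sigma_0$ and $L^*\le n^2d\,\Sigma_0/16\le L$. Since $n\ge2\sqrt{L/(d\,\Sigma_0)}$ and $d\ge H(N)$, its regret satisfies
\[
R\ge\frac{nd\,\Sigma_0}{6144}\ge\frac{\sqrt{H(N)\,\Sigma_0L}}{3072},
\]
as claimed.\qed

\end{document}
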